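# A Constant-Factor Approximation for the Metric Production-Transportation Problem with Symmetric Concave Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Production-Transportation problem, $(PTP)$, with any number of sources, arbitrary demands, fixed charges, and a nonnegative, symmetric, concave production cost $g$ given by an oracle. The function $g$ need not be separable. When the transportation costs are metric, we give a deterministic polynomial algorithm with approximation ratio 121. For any fixed $\varepsilon>0$, the loss can instead be made $1+\varepsilon$ on the production cost and $O(\varepsilon^{-2})$ on the other costs. The algorithm lists polynomially many plans without looking at $g$, and for every such $g$ one of them meets the guarantee. With polynomially bounded demands and no fixed charges, the ratio improves to $7.081+\varepsilon$. Without the metric assumption no finite ratio is possible unless $P=NP$, and without symmetry any finite ratio requires exponentially many oracle calls.

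**Keywords:** Production-Transportation problem, concave minimization, approximation algorithm, majorization, facility location

In the Production-Transportation problem we choose how much each source produces and how the product is shipped to the sinks. Shipping costs are linear, and the production cost is a concave function $g$ of the whole vector of production levels. Hochbaum and Hong [HH93] proved the problem $NP$-hard, and solved it for a fixed number of sources under a Monge condition. Tuy, Ghannadan, Migdalas and Värbrand [TGMV96] solved it for a fixed number of sources without that condition. The last question in [HH93] concerns an unbounded number of sources. It asks for an efficient heuristic, even under an assumption such as separability or symmetry of $g$.

The separable case is now well understood. It reduces to uncapacitated facility location, and so has a constant ratio for metric costs [HMM03, MS12]. For general symmetric $g$ we know of no earlier guarantee. This case contains the $k$-median problem, whose metric version has approximation threshold $1+2/e$ [JMS02, OAI26]. It also contains entropy penalties, prices that depend on a source's rank by output, and all sums and minima of such costs.

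We prove that the whole symmetric class has a constant ratio for metric costs (Theorem 3.1). Arbitrary separable concave costs, if nondecreasing and zero at zero, may be added (Corollary 3.7). Our constant is far larger than those known for $k$-median and facility location separately. The result may be contrasted with submodular facility location, where an oracle-given cost rules out a constant ratio [ENN26].

The algorithm of [HH93] lists the breakpoints of a parametric problem and consults $g$ only to compare them. We keep this order of work. The breakpoints are replaced by a *portfolio* of plans whose size is polynomial in both the number of sources and the number of sinks.

Two steps are new. The first is a relaxation in which every sink independently chooses the size of the source that serves it. The second is an exchange argument showing that logarithmically many coarse budgets suffice to imitate any plan in this relaxation, however widely the demands vary.

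Several ideas are borrowed. Opening at each sink a fraction inversely proportional to a nearby mass is related to the method of Mettu and Plaxton [MP03], especially its fractional form in [BCGLP24]. Enumerating coarse budgets is a device of [CK05]. Our rounding is that of Krishnaswamy, Li and Sandeep [KLS18], with a modified analysis. The closest general results concern convex objectives: simultaneous approximation by majorization [GM06], minimization of symmetric norms [CS19], and portfolios for such norms [GMS23].

Section 1 formulates the problem and defines portfolios. Section 2 gives lower bounds and treats small demands. Section 3 contains the main algorithm, and Section 4 lists open problems.

## 1. The Production-Transportation Problem

There are $m\ge2$ sources and $n$ sinks. The demands $b_j$ are positive integers with sum $B$. The unit costs $c_{ij}$ and fixed charges $f_i$ are nonnegative integers. The problem is

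$$(PTP)\qquad \min\ g(x_1,\dots,x_m)+\sum_{i:\,x_i>0}f_i+\sum_{i,j}c_{ij}x_{ij}$$
$$\sum_j x_{ij}=x_i,\qquad \sum_i x_{ij}=b_j,\qquad x_{ij}\ge0 .$$

The formulation in [HH93] has $f=0$. We call $g$ *admissible* if it is nonnegative, concave and invariant under permutations of the coordinates on the simplex $\{x\ge0:\sum_i x_i=B\}$. Monotonicity is not required. The costs are *metric* if

$$c_{ij}\le c_{ij'}+c_{i'j'}+c_{i'j}\qquad\text{for all } i,i',j,j'. \tag{1.1}$$

Throughout, $\varepsilon$ is a fixed rational in $(0,1/10]$.

The objective is concave on a product of simplices. Hence some optimal plan is an *assignment* $\sigma$, which serves each sink $j$ from a single source $\sigma(j)$. Write $x(\sigma)$ for its production vector and $K(\sigma)$ for its fixed charges plus its transportation cost. Since $K(\sigma)$ has at most $2n$ nonzero terms,

$$M\le K(\sigma)\le 2nM\quad\text{for one of the numbers } M=b_jc_{ij}\text{ or }M=f_i. \tag{1.2}$$

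The $k$th *tail* $T_k(x)$ is the sum of the $m-k$ smallest coordinates of $x$. It is an admissible function, and $T_m=0$. We write $T_k(\sigma)$ for $T_k(x(\sigma))$.

For $\alpha,\beta\ge1$, a set of assignments is an **$(\alpha,\beta)$-portfolio** if for every assignment $\sigma^*$ there is a probability distribution on the set with

$$\mathbf E\,K(\sigma)\le\alpha K(\sigma^*),\qquad \mathbf E\,T_k(\sigma)\le\beta T_k(\sigma^*)\quad(k=1,\dots,m-1).$$

**Lemma 1.1:** For every admissible $g$ and every assignment $\sigma^*$, an $(\alpha,\beta)$-portfolio contains an assignment $\sigma$ with
$$g(x(\sigma))+K(\sigma)\le\beta\, g(x(\sigma^*))+\alpha K(\sigma^*).$$

**Proof:** Sort each $x(\sigma)$ in nonincreasing order and let $\bar x$ be the expectation of the sorted vector. Then $T_k(\bar x)=\mathbf E\,T_k(\sigma)$. Put $x'=\bar x/\beta+(1-1/\beta)(B,0,\dots,0)$.

We have $T_k(x')\le T_k(\sigma^*)$ for all $k$, so $x'$ majorizes $x(\sigma^*)$. By Rado's theorem [MOA11], $x(\sigma^*)$ is a convex combination of permutations of $x'$. Therefore
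$$g(x(\sigma^*))\ge g(x')\ge g(\bar x)/\beta\ge\mathbf E\,g(x(\sigma))/\beta .$$
The asserted inequality thus holds in expectation, and hence for some $\sigma$. □

Given rational $\mu_1,\dots,\mu_{m-1}\ge0$, the *priced problem* is to minimize $K(\sigma)+\sum_k\mu_kT_k(\sigma)$. Let $\lambda_0=\lambda_1=0$ and $\lambda_k=\mu_1+\dots+\mu_{k-1}$.

Suppose each *rank* $k\in\{1,\dots,m\}$ is placed at no more than one source, and each sink $j$ is served from the location of a rank $k(j)$. The first $k$ ranks occupy at most $k$ sources, so $T_k(\sigma)$ is at most the demand attached to ranks above $k$. Hence

$$\sum_k\mu_kT_k(\sigma)\le\sum_jb_j\lambda_{k(j)}. \tag{1.3}$$

Equality holds when the sources are ranked by nonincreasing production.

The next lemma is a standard use of multiplicative weights [AHK12].

**Lemma 1.2:** Let $\Gamma_0,\dots,\Gamma_{m-1}$ be nonnegative rationals. Suppose a procedure, given $\mu\ge0$ and $U>0$ with $U\ge\Gamma_0+\sum_k\mu_k\Gamma_k$, returns an assignment with $K+\sum_k\mu_kT_k\le U$. Then $O(m\varepsilon^{-3}\log m)$ calls and polynomial additional time produce a list on which $K$ averages at most $(1+4\varepsilon)\Gamma_0$ and each $T_k$ averages at most $(1+4\varepsilon)\Gamma_k$.

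**Proof:** Replace each zero $\Gamma_k$ by $\varepsilon/(2m)$. Put $v_0=K/\Gamma_0$ and $v_k=T_k/\Gamma_k$. For a positive probability vector $p$, the call with $\mu_k=p_k\Gamma_0/(p_0\Gamma_k)$ and $U=\Gamma_0/p_0$ returns an assignment with $\sum_k p_kv_k\le1$.

Start with weights $u_k=1$ and let $W=m/\varepsilon$. In each round, call the procedure with $p_k=(1-\varepsilon)u_k/\sum_l u_l+\varepsilon/m$. The answer has $v_k\le W$ for all $k$. Multiply $u_k$ by $1+\varepsilon v_k/W$.

Let $\bar v_k$ be the average of $v_k$ over $R$ rounds. Then
$$\exp\big((1-\varepsilon)\varepsilon R\bar v_k/W\big)\le u_k\le\sum_lu_l\le m\exp\big(\varepsilon R/((1-\varepsilon)W)\big).$$
For $R\ge W\varepsilon^{-2}\ln m$ this gives $\bar v_k\le 1+4\varepsilon$. If $\Gamma_k$ was originally zero, then $v_k\le W$ bounds the corresponding integer $K$ or $T_k$ by $1/2$ in every round, so that integer is zero. □

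## 2. The Complexity Status of $(PTP)$

### 2.1 Three Lower Bounds

All instances in this subsection have $f=0$. The first two results show that neither assumption of the main theorem can be dropped. The first is a variant of the reduction in [HH93].

**Theorem 2.1:** For admissible $g$ and general costs, no polynomial algorithm has a finite ratio unless $P=NP$.

**Proof:** Given subsets $S_1,\dots,S_m$ of $\{1,\dots,n\}$ and $k<m$, take unit demands and $g=T_k$. Let $c_{ij}=0$ if $j\in S_i$ and $c_{ij}=1$ otherwise. The optimum is zero exactly when $k$ of the subsets form a cover. □

**Theorem 2.2:** Let $g$ be nonnegative, nondecreasing and concave, but not necessarily symmetric. A randomized algorithm that attains a finite ratio with probability at least $1/2$ needs $2^{\Omega(n)}$ oracle calls, even for unit demands on a line.

**Proof:** We hide a random set, as in [SF11]. Put the sinks at distinct points of a line, with two sources at each point. Let $A$ contain one source from each pair, chosen independently and uniformly. With $r=\lfloor n/2\rfloor$, define
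$$g_A(x)=\min\Big\{T_r(x)/4,\ \sum_{i\notin A}x_i\Big\}.$$
The optimum is zero.

Fix $x\ge0$ and let $P_l$ index its $l$ largest coordinates. Then $x$ is a nonnegative combination of the indicator vectors of the $P_l$, and both terms in the minimum are linear in the coefficients. So $g_A(x)\ne T_r(x)/4$ implies $|P_l\setminus A|<(l-r)/4$ for some $l>r$. The mean of $|P_l\setminus A|$ is $l/2$. By Hoeffding's inequality and a union bound, the event has probability at most $2ne^{-n/16}$.

Fix the random bits of the algorithm and answer its $Q$ queries with $T_r/4$. A plan with zero transportation cost uses at least $n$ sources, so it has $T_r>0$. The algorithm can therefore succeed on $g_A$ only if $g_A$ differs from $T_r/4$ at one of these queries or at the output. This has probability at most $2n(Q+1)e^{-n/16}$. □

The third result shows that portfolios with a constant ratio cannot have subpolynomial size.

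**Theorem 2.3:** For every integer $\alpha\ge1$ there are arbitrarily large metric instances, with demands at most $n^2$, on which any set of plans containing an $\alpha$-approximation for every admissible $g$ has size $n^{\Omega(1/(\alpha\log2\alpha))}$.

**Proof:** Let $r\ge1$, $a=24\alpha$ and $L=96\alpha r$. For $l=1,\dots,L$, group $l$ has $a^l$ points. Each point holds a source and a sink of demand $a^{2(L-l)}$, so the group has demand $W_l=a^{2L-l}$. Distinct points of group $l$ are at distance $1/W_l$, and different groups are at distance 1. Scaling the objective makes these costs integers.

Let $k_l=2a^{l-1}$. For a set $S$ of $r$ groups, put $g_S=a\sum_{l\in S}T_{k_l}/W_l$. Serve each group in $S$ from one of its sources, and serve all other sinks locally. Then $K\le r$. For $l\in S$, groups $1,\dots,l$ use at most $k_l$ sources, so $T_{k_l}\le2W_l/a$. Thus the optimum is at most $3r$.

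Say that a plan *moves* group $l$ if at least half of the group's demand is served nonlocally. This costs at least $1/2$. If the group is not moved, then $T_{k_l}\ge W_l/2-2W_l/a\ge W_l/4$, which contributes at least $6\alpha$ to $g_S$ when $l\in S$.

An $\alpha$-approximation for $g_S$ therefore moves at most $6\alpha r=L/16$ groups, including at least half of $S$. For a fixed plan and a random $S$, this has probability at most $2^r16^{-r/2}=2^{-r}$. So $2^r$ plans are needed, while $n\le2a^L$. □

### 2.2 $(PTP)$ with Small Demands

When $B$ is small, we can list all tail vectors approximately. This subsection is not used in Section 3.

**Lemma 2.4:** In time $m^{O(1)}B^{O(1/\varepsilon)}$ we can list vectors $\theta$ so that, for every assignment $\sigma$, some listed vector has $T_k(\sigma)\le\theta_k\le(1+\varepsilon)^2T_k(\sigma)$ for all $k$.

**Proof:** Let $u=1+\varepsilon$ and $L=\lceil\log_uB\rceil$. Put $S_p=T_{m-p}(\sigma)$ for $0\le p\le m$, and $p_l=\max\{p:S_p\le u^l\}$ for $-1\le l\le L$.

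Suppose we know $p_{-1}$ and an integer $q_l\in[p_{l-1},p_l]$ for each $0\le l\le L$. For $p\le p_{-1}$ we have $S_p=0$. For larger $p$, let $l$ be least with $q_l\ge p$, taking $l=L+1$ if there is none. Then $u^{l-2}\le S_p\le u^l$. So it suffices to encode such data in $O(L+\log m)$ bits and try all codes.

Let $d_l=p_l-p_{l-1}$ and $h_l=\lfloor\log_2(d_l+1)\rfloor$. Choose $q_l$ to be a multiple of $2^{h_l}$ in $[p_{l-1},p_l]$.

The linear interpolation $S(\cdot)$ of the $S_p$ is convex, so $\pi(v)=\max\{p\in[0,m]:S(p)\le v\}$ is concave. Since $p_l=\lfloor\pi(u^l)\rfloor$, we get $d_{l+1}\le u(d_l+1)+1$, and hence $h_{l+1}\le h_l+2$. It follows that $\sum_l|h_{l+1}-h_l|=O(L+\log m)$.

Write $p_{-1},h_0,q_0$ in binary and the differences $h_{l+1}-h_l$ in unary. Because $0\le q_{l+1}-q_l\le d_l+d_{l+1}$, each further $q_{l+1}$ takes $O(1+|h_{l+1}-h_l|)$ bits. □

**Theorem 2.5:** Let the costs be arbitrary, and suppose a $\rho$-approximation is available for the priced problem with these costs. For fixed $\varepsilon$, a $((1+\varepsilon)\rho,(1+\varepsilon)\rho)$-portfolio of size polynomial in $m$ and $B$ can be computed. The number of calls and the remaining time are polynomial in $B$ and the input length.

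**Proof:** By (1.2), one of polynomially many values $C$ satisfies $K(\sigma^*)\le C\le(1+\varepsilon)K(\sigma^*)$. For each $C$, and each $\theta$ from Lemma 2.4, apply Lemma 1.2 with $\Gamma_0=\rho C$ and $\Gamma_k=\rho\theta_k$. Abandon the pair if a call misses its bound. For the pair corresponding to $\sigma^*$, no call does. Take the union of the lists and rescale $\varepsilon$. □

**Corollary 2.6:** Fix $\varepsilon$.

(i) Every instance has a $(1+\varepsilon,1+\varepsilon)$-portfolio of size polynomial in $m$ and $B$.

(ii) For metric costs, $f=0$ and polynomially bounded $B$, $(PTP)$ with admissible $g$ has a polynomial $(7.081+\varepsilon)$-approximation.

**Proof:** For (i), solve the priced problem exactly.

For (ii), recall the *matroid median* problem: given clients and facilities in a metric space and a matroid on the facilities, find an independent set minimizing the total distance from the clients. It has a polynomial 7.081-approximation [KLS18, Theorem 1.4]. By (1.3), the priced problem is such an instance. It has $b_j$ copies of client $j$, facilities $(i,k)$ at distance $c_{ij}+\lambda_k$ from $j$, and allows one facility of each rank $k$. Apply Theorem 2.5 and Lemma 1.1. □

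## 3. A Polynomial Algorithm for $(PTP)$ with Metric Costs and Arbitrary Demands

**Theorem 3.1:** For metric costs, each of the following can be computed deterministically in polynomial time, without access to $g$:

(i) a $(121,31)$-portfolio;

(ii) for every fixed $\varepsilon$, an $(O(\varepsilon^{-2}),1+\varepsilon)$-portfolio.

Their sizes are polynomial in $m$ and $n$. In particular, $(PTP)$ with metric costs and admissible $g$ has a polynomial 121-approximation.

The list of Lemma 2.4 is too long when the demands are written in binary. Subsection 3.1 introduces a relaxation whose solutions we call drafts. Subsection 3.2 constructs polynomially many drafts, and Subsections 3.3 and 3.4 turn them into assignments.

### 3.1 A Separable Relaxation

For $0<z\le B$, let
$$H_i(z)=\min\Big\{\sum_jc_{ij}u_j:\ 0\le u_j\le b_j,\ \sum_ju_j=z\Big\}$$
be the least cost of shipping $z$ units out of source $i$. This function is piecewise linear and is found by sorting.

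An *offer* to sink $j$ is a pair $(i,z)$ with $b_j\le z\le B$. Its *size* is $z$ and its unit *price* is
$$\pi_j(i,z)=c_{ij}+\frac{f_i+2H_i(z)}{z}.$$

A *draft* is a finite list of entries $e$. Each has a sink $j_e$, an offer $(i_e,z_e)$ to that sink, and a weight $w_e>0$. The weights of the entries of sink $j$ sum to $b_j$. No constraint links different sinks. The *cost* and the *count function* of a draft are
$$\Psi=\sum_ew_e\,\pi_{j_e}(i_e,z_e),\qquad N(\eta)=\sum_ew_e\min\{\eta,1/z_e\}\quad(\eta>0).$$

An assignment $\sigma^*$ with production vector $x^*$ has a *natural* draft, in which sink $j$ puts all its weight on the offer $(\sigma^*(j),x^*_{\sigma^*(j)})$. Since $H_i(x_i^*)$ is at most the actual shipping cost out of $i$, this draft has cost at most $3K(\sigma^*)$. Its count function satisfies

$$N^*(\eta)=\sum_i\min\{\eta x_i^*,1\}\le k+\eta\,T_k(\sigma^*)\qquad(k=1,\dots,m). \tag{3.1}$$

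### 3.2 Enumerating the Drafts

**Theorem 3.2:** Fix $\varepsilon$ and a rational $s\ge1$, and put $\beta=1+2/s$. In polynomial time we can list a number of drafts polynomial in $m$ and $n$ so that, for every assignment $\sigma^*$, some listed draft satisfies
$$\Psi\le s(12+20\varepsilon)K(\sigma^*),\qquad N(\eta)\le N^*(\beta\eta)+\varepsilon\quad\text{for all }\eta>0 .$$

**Proof:** Write $K^*=K(\sigma^*)$. If every sink has an offer of price zero, list the draft in which each sink takes its largest such offer. This covers the case $K^*=0$.

Otherwise, by (1.2), one of $O(mn\log 2n)$ positive values $V$ satisfies $K^*\le V\le2K^*$. We carry out the following construction for each of them.

*Levels.* Let $a_{j0}$ be the larger of $\varepsilon V/(nb_j)$ and the least price of an offer to $j$. Put $a_{jt}=2^ta_{j0}$. The *levels* of $j$ are $t=0$ and all $t\ge1$ with $b_ja_{jt}\le6V$. Let $1/\xi_{jt}$ be the largest size of an offer to $j$ of price at most $a_{jt}$. These numbers are computed by scanning the linear pieces of the $H_i$.

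For $t\ge1$, put $\delta_{jt}=\xi_{j,t-1}-\xi_{jt}$, and call $a_{jt}/\delta_{jt}$ the *rate*. The rate is infinite if $\delta_{jt}=0$. It is always at least $\varepsilon V/n$, because $\delta_{jt}\le1/b_j$.

Divide $[\varepsilon V/n,\,13V/\varepsilon]$ into $L=O(\varepsilon^{-1}\log(n/\varepsilon))$ disjoint intervals, each with endpoints in ratio at most $1+\varepsilon$. Number these *classes* from the highest rates to the lowest. Rates above $13V/\varepsilon$ have no class.

*Steps.* Split each sink $j$ into $q=\lceil6L/\varepsilon\rceil$ *agents* $p$ of weight $w_p=b_j/q$. For each level $t\ge1$, the *step* $(p,t)$ has

- *charge* $w_pa_{jt}$, which is at most $D=\varepsilon V/L$;
- *gain* $w_p\delta_{jt}$;
- *start* $\xi_{j,t-1}$.

Its class is that of its rate, which equals charge divided by gain.

We run the procedure of Figure 1 for every vector $(n_1,\dots,n_L)$ of nonnegative integers with sum at most $15sL/\varepsilon$. There are at most
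$$\big(e(1+15s/\varepsilon)\big)^L=(n/\varepsilon)^{O(\varepsilon^{-1}\log(s/\varepsilon))}$$
such vectors.

```
Procedure Draft-Finder(V, n_1, ..., n_L)
begin
  put every agent at level 0;
  for h = 1 to L do
  begin
    spent ← 0;
    for each step (p,t) of class h, in nondecreasing order of start, do
      if spent < n_h·D and level(p) < t then        {buy the step}
        level(p) ← t; spent ← spent + charge(p,t);
  end;
  give each agent the offer that defines ξ at its final level;
end;
```
Figure 1: Procedure **Draft-Finder**

Now take the correct $V$. Let $a_j^*$ be the price paid by $j$ in the natural draft, and let $t_j^*$ be the least $t\ge0$ with $a_{jt}\ge a_j^*$. This is a level, since $b_ja_j^*\le3V$. Call $(p,t)$ *marked* if $1\le t\le t_j^*$, where $j$ is the sink of $p$.

If $t_j^*\ge1$, then $\sum_{t\le t_j^*}a_{jt}\le4a_j^*$. If $t_j^*=0$, then $a_{j0}\le a_j^*+\varepsilon V/(nb_j)$. Hence

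$$\sum_jb_ja_{j0}+(\text{total charge of marked steps})\le(12+2\varepsilon)K^*\le13V. \tag{3.2}$$

Let $P_h$ be the total marked charge in class $h$, and put $n_h=\lceil(1+\varepsilon)sP_h/D\rceil$. By (3.2), this vector is among those tried. We analyze the resulting draft.

**Claim 1:** $\Psi\le s(12+20\varepsilon)K^*$.

**Proof:** An agent's contribution to $\Psi$ is at most $w_pa_{j0}$ plus the charge of its last purchase. Class $h$ spends at most $(n_h+1)D\le(1+\varepsilon)sP_h+2D$. By (3.2),
$$\Psi\le(1+\varepsilon)s(12+2\varepsilon)K^*+2\varepsilon V\le s(12+20\varepsilon)K^*. \qquad\square$$

Call a step $(p,t)$ *missed* if it is marked and $t$ exceeds the final level of $p$. Call it *extra* if it is bought and not marked. Fix $\eta>0$, and define the *value* of a step to be its gain times $\min\{1,\eta/\text{start}\}$.

**Claim 2:** The total value of the missed steps is at most $\varepsilon$ plus $1/s$ times the total value of the extra steps.

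**Proof:** By (3.2), the marked steps without a class have total gain at most $\varepsilon$.

Consider a class $h$ containing a missed step. Let $G$ be its marked gain and $G'$ its missed gain. When a missed step is scanned, the budget must already be exhausted. So the class spends at least $(1+\varepsilon)sP_h$, and all its purchases precede all its missed steps.

Rates within the class differ by a factor of at most $1+\varepsilon$, so the bought steps have gain at least $sG$. At most $G-G'$ of this is marked. The extra gain is therefore at least $sG-G+G'\ge sG'$. No extra step of the class has a larger start than a missed one, so the same inequality holds between their values. □

**Claim 3:** For each agent $p$ of sink $j$, the sum of $\delta_{jt}/\xi_{j,t-1}$ over its bought steps is at most 2.

**Proof:** Let $(p,t')$ be its last purchase and $(p,t)$ an earlier one, so that $t<t'$. The later step has a strictly smaller start, and would have been scanned first had the two been in the same class. It therefore lies in a later class and has a smaller rate. This gives
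$$\delta_{jt}\le2^{t-t'}\delta_{jt'}\le2^{t-t'}\xi_{j,t-1}.$$
The earlier purchases contribute at most $1/2+1/4+\cdots$, and the last contributes at most 1. □

Let $\xi_p$ be the value of $\xi$ at the final level of $p$, and let $\xi_p^*$ be its value at level $t_j^*$.

**Claim 4:** For each agent $p$,
$$w_p\big(\min\{\eta,\xi_p\}-\min\{\beta\eta,\xi_p^*\}\big)\le(\text{missed value of }p)-\tfrac1s(\text{extra value of }p).$$

**Proof:** Associate with step $(p,t)$ the interval $[\xi_{jt},\xi_{j,t-1}]$. The part of this interval below $\eta$ is at most a fraction $\min\{1,\eta/\xi_{j,t-1}\}$ of its length.

Suppose the final level is at most $t_j^*$. There are no extra steps, and the missed intervals tile $[\xi_p^*,\xi_p]$. The left side is at most $w_p$ times the length of $[\xi_p^*,\xi_p]\cap[0,\eta]$, which is at most the missed value.

Suppose instead that the final level exceeds $t_j^*$. There are no missed steps, and the extra intervals lie in $[\xi_p,\xi_p^*]$ with disjoint interiors. If $\xi_p^*\le\beta\eta$, the negative of the left side is at least $w_p(\xi_p^*-\xi_p)$, which is at least the extra gain.

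If $\xi_p^*>\beta\eta$, the negative of the left side equals
$$w_p(\eta-\xi_p)^++2w_p\eta/s .$$
The extra steps with start at most $\eta$ have total value at most $w_p(\eta-\xi_p)^+$. By Claim 3, the others have total value at most $2w_p\eta$. Dividing by $s\ge1$ proves the claim. □

Sum Claim 4 over the agents and apply Claim 2. Since $\xi_p^*\le1/x^*_{\sigma^*(j)}$,
$$N(\eta)\le\sum_pw_p\min\{\beta\eta,\xi_p^*\}+\varepsilon\le N^*(\beta\eta)+\varepsilon .$$
Together with Claim 1, this proves the theorem. □

### 3.3 From a Draft to an Assignment

Give entry $e$ the *opening* $y_e=w_e/z_e$. The openings sum to at least 1, since $z_e\le B$.

Lay out consecutive intervals of lengths $y_e$ on $[0,\infty)$, in nonincreasing order of size $z_e$. Split entries at the points $\varepsilon,1+\varepsilon,2+\varepsilon,\dots$. Entries in $[0,\varepsilon]$ receive rank 0, and entries in $[k-1+\varepsilon,k+\varepsilon]$ receive rank $k$. Write $k_e$ for the rank of $e$, and $\theta_k$ for the total weight of the entries with rank greater than $k$.

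**Lemma 3.3:** If $N(\eta)\le N^*(\beta\eta)+\varepsilon$ for all $\eta>0$, then $\theta_k\le\beta T_k(\sigma^*)$ for $k=1,\dots,m$.

**Proof:** Suppose $\theta_k>0$, and let $1/\eta$ be the largest size among the entries of rank greater than $k$. Then $N(\eta)=k+\varepsilon+\eta\theta_k$. By (3.1), $N^*(\beta\eta)\le k+\beta\eta T_k(\sigma^*)$. □

We may thus discard every draft with $\theta_m>0$. Fix a remaining draft, a vector $\mu\ge0$, and rational constants $\kappa\ge1$ and $\tau>1$. Define
$$d(e,j)=\lambda_{k_e}+\kappa c_{i_ej}.$$

Let $r_j$ be the least $r$ such that the entries with $d(e,j)\le r$ have total opening at least 1. The $d$-cost of serving $j$ from its nearest unit of opening is
$$\ell_j=r_j-\sum_ey_e\,(r_j-d(e,j))^+ .$$

The sinks chose their offers independently, so an individual $\ell_j$ may be far larger than any price paid by $j$. The next lemma shows that the total is under control.

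**Lemma 3.4:** For metric costs, $\displaystyle\ \sum_jb_j\ell_j+\sum_ey_ef_{i_e}\le\kappa\Psi+\sum_k\mu_k\theta_k$.

**Proof:** By (1.1), $d(e,j')\le d(e,j)+\kappa(c_{ij}+c_{ij'})$ for every entry $e$, source $i$ and sinks $j,j'$. Hence

$$r_{j'}-r_j\le\kappa(c_{ij}+c_{ij'}). \tag{3.3}$$

Let $u^e$ attain the minimum defining $H_{i_e}(z_e)$. Since $\sum_ju_j^e=z_e$ and $0\le u_j^e\le b_j$, we have
$$\sum_jb_jr_j=\sum_ey_e\sum_ju_j^e\,r_{j_e},\qquad \sum_jb_j(r_j-d(e,j))^+\ge\sum_ju_j^e\,(r_j-d(e,j)).$$
Apply these two relations, and then (3.3) with $i=i_e$:
$$\begin{aligned}\sum_jb_j\ell_j&\le\sum_ey_e\sum_ju_j^e\big(r_{j_e}-r_j+d(e,j)\big)\\ &\le\sum_ey_e\big(z_e\lambda_{k_e}+\kappa z_ec_{i_ej_e}+2\kappa H_{i_e}(z_e)\big).\end{aligned}$$
Add $\sum_ey_ef_{i_e}$. The result follows from $y_ez_e=w_e$ and $\sum_ew_e\lambda_{k_e}=\sum_k\mu_k\theta_k$. □

We now round the openings by the iterative method of [KLS18]. The analysis keeps the prices $\lambda$ apart from the distances, which is needed for part (ii) of Theorem 3.1. Put
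$$\gamma_1=\max\Big\{1,\frac{\tau+1}{\kappa(\tau-1)}\Big\},\qquad\gamma=\gamma_1+\frac2\kappa .$$

**Lemma 3.5:** Let the costs be metric, and let $\phi_e\ge0$ be rational. In polynomial time we can find a set $O$ with at most one entry of each rank, and an entry $e(j)\in O$ for each sink, such that
$$\sum_{e\in O}\phi_e+\sum_jb_j\big(\lambda_{k_{e(j)}}+c_{i_{e(j)}j}\big)\le\sum_e\phi_ey_e+\tau\gamma\sum_jb_j\ell_j .$$

**Proof:** Split at most $n$ entries so that each sink $j$ has a set $F_j$ of nearest entries with $y(F_j)=1$. Round each positive $d(e,j)$ up to an integer power of $\tau$, leave zeros unchanged, and call the result $\bar d(e,j)$. As the sets $F_j$ shrink, we maintain
$$R_j=\max_{e\in F_j}\bar d(e,j),\qquad S_j=\{e\in F_j:\bar d(e,j)<R_j\}.$$

We also maintain a set $A$ of sinks whose sets $F_j$ are pairwise disjoint. To *examine* a sink $j\notin A$, look for $j'\in A$ with $F_{j'}\cap F_j\ne\emptyset$ and $R_{j'}\le R_j$. If there is one, $j$ is *blocked*. Otherwise $j$ enters $A$ and *expels* every member whose set meets $F_j$.

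Start with $A$ empty and examine every sink. Then consider the linear program
$$\min\ \sum_e\phi_ey_e+\sum_jb_j\Big(R_j-\sum_{e\in S_j}y_e\big(R_j-\bar d(e,j)\big)\Big)$$
subject to $y\ge0$, total opening at most 1 in each rank, $y(F_j)=1$ for $j\in A$, and $y(S_j)\le1$ for all $j$. The original openings are feasible, with value at most $\sum_e\phi_ey_e+\tau\sum_jb_j\ell_j$.

Find an optimal vertex $y$. If $y(S_j)=1$ for some $j$, replace $F_j$ by $S_j$, update $R_j$ and $S_j$, examine $j$ if it is not in $A$, and solve again. After this change $y$ is still feasible and has the same value, because both the old and the new term of $j$ equal $b_j\sum_{e\in F_j}y_e\bar d(e,j)$ for the new $F_j$. Each repetition shrinks some $F_j$, so the process ends in polynomial time.

At the end, no constraint $y(S_j)\le1$ is tight. So $y$ is a vertex of the system formed by the other constraints. These come from two families of disjoint sets, so the system is totally unimodular and $y$ is a 0–1 vector. Let $O$ be its support. Now $y(S_j)=0$ for all $j$, so the final value is $\sum_{e\in O}\phi_e+\sum_jb_jR_j$.

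Put $\Lambda_j=\min_{e\in O}(\lambda_{k_e}+c_{i_ej})$. It remains to prove $\Lambda_j\le\gamma R_j$ for the final radii. By (1.1), if the sets of $j$ and $j'$ intersect at a time when their radii are $R$ and $R'$, then

$$\Lambda_j\le\Lambda_{j'}+(R+R')/\kappa. \tag{3.4}$$

We first show, by induction over the finitely many radii, that a sink $j$ which is ever in $A$ with radius $R$ has $\Lambda_j\le\gamma_1R$. If $j$ is not expelled later, $O$ meets $F_j$ and $\Lambda_j\le R$. Otherwise it is expelled by a sink entering $A$ with radius $R'<R$, and then $R'\le R/\tau$. By induction and (3.4),
$$\Lambda_j\le\gamma_1R/\tau+(R+R/\tau)/\kappa\le\gamma_1R .$$

When a sink $j$ acquires its final radius $R_j$, it either belongs to $A$, or enters $A$, or is blocked by a member of radius at most $R_j$. In every case, using (3.4) if it is blocked, $\Lambda_j\le(\gamma_1+2/\kappa)R_j$. □

The surplus $\varepsilon$ in Theorem 3.2 was placed in rank 0. We dispose of it by making that rank too expensive to open.

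**Corollary 3.6:** For metric costs, given $U>0$ with $U\ge\tau\gamma(\kappa\Psi+\sum_k\mu_k\theta_k)$, we can find in polynomial time an assignment with $K+\sum_k\mu_kT_k\le(1+2\varepsilon)U$.

**Proof:** Set $\phi_e=f_{i_e}+2U$ for entries of rank 0, and $\phi_e=f_{i_e}$ for the others. Rank 0 has total opening $\varepsilon$. By Lemma 3.4, the bound in Lemma 3.5 is at most $U+2\varepsilon U<2U$. Hence $O$ contains no entry of rank 0. Serve $j$ from $i_{e(j)}$ and apply (1.3). □

### 3.4 The Algorithm

```
Algorithm Portfolio
begin
1  list the drafts of Theorem 3.2;
2  rank each draft, and discard it if θ_m > 0;
3  for each remaining draft, apply Lemma 1.2, using Corollary 3.6, with
     Γ_0 = (1+2ε)τγκΨ  and  Γ_k = (1+2ε)τγθ_k;
4  let P be the set of all assignments obtained;
5  return an assignment in P that minimizes g + K;
end;
```
Figure 2: Algorithm **Portfolio**

**Proof of Theorem 3.1:** For fixed $\varepsilon,s,\kappa,\tau$, the algorithm of Figure 2 runs in polynomial time, and $|P|$ is polynomial in $m$ and $n$. Only line 5 uses $g$.

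Given $\sigma^*$, consider the draft provided by Theorem 3.2. By Lemma 3.3 it survives line 2, and $\theta_k\le(1+2/s)T_k(\sigma^*)$ for all $k$. The uniform distribution on its list from line 3 shows that $P$ is a portfolio with parameters
$$\Big((1+4\varepsilon)(1+2\varepsilon)\,\tau\gamma\kappa s\,(12+20\varepsilon),\ \ (1+4\varepsilon)(1+2\varepsilon)\,\tau\gamma\,(1+2/s)\Big).$$

For (i), take $s=\kappa=1$, $\tau=2$ and $\varepsilon=10^{-3}$. Then $\gamma=5$, and the parameters are below 121 and 31.

For (ii), take $s=1/\varepsilon$, $\kappa=3/\varepsilon$ and $\tau=1+\varepsilon$. Then $\gamma=1+2\varepsilon/3$, and the parameters are $O(\varepsilon^{-2})$ and $1+O(\varepsilon)$. Rescale $\varepsilon$.

The approximation guarantee follows from Lemma 1.1. □

Separable costs can be included through the linearization used in [HMM03, MS12].

**Corollary 3.7:** Replace the fixed charges by $\sum_ig_i(x_i)$, where each $g_i$ is concave and nondecreasing, has $g_i(0)=0$, and is given by an oracle with rational values of polynomial length at the integers. For metric costs and admissible $g$, the guarantees of Theorem 3.1 still hold in polynomial time. The portfolio now depends on the $g_i$, but not on $g$, and its size is polynomial in $m$, $n$ and $\log B$.

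**Proof:** For each integer $z=\lceil(1+\varepsilon)^l\rceil\le B$ with $l\ge0$, take the line that agrees with $g_i$ at $z-1$ and $z$. It has nonnegative slope and intercept, and it is at least $g_i$ at every integer. At each integer in $[1,B]$, one of these lines is at most $(1+\varepsilon)g_i$.

Replace source $i$ by one copy for each line. Use the intercept as the fixed charge, add the slope to all of the copy's unit costs, and scale the data to integers. Condition (1.1) is preserved.

Any original assignment can use one copy of each source, keeping its tails and increasing $K$ by a factor of at most $1+\varepsilon$. Conversely, merging copies increases neither the tails nor $K$, since each $g_i$ is subadditive. Apply Theorem 3.1 to the new instance and merge. For small $\varepsilon$, the additional factor fits in the slack below 121. □

**Remark:** As in the algorithm of [HH93], it is enough to have an oracle that compares the total costs of two given plans.

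## 4. Open Problems

We have not optimized the constant in Theorem 3.1, and the degree of the running time is large. Can the ratio $7.081+\varepsilon$ of Corollary 2.6 be attained for arbitrary demands? More ambitiously, is the metric problem with symmetric concave costs as easy to approximate as $k$-median?

Corollary 2.6(i) gives nearly exact portfolios of polynomial size when the demands are small. We do not know whether they exist for all metric instances with demands written in binary. We also do not know whether the factor $1+\varepsilon$ on the production cost in Theorem 3.1(ii) can be replaced by 1, with a constant factor on the other costs.

Finally, Lemma 3.4 uses the triangle inequality without any slack. It would be interesting to extend the result to squared distances, which would include the $k$-means problem.
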